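\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Terms}{\mathsf{Terms}}
\newcommand{\exec}{\mathsf{Exec}}
\newcommand{\tp}{\mathsf{type}}
\newcommand{\pspc}{\mathsf{PSPACE}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\asm}{\kw{assume}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Verifying Coherent Uninterpreted Programs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Mathur, Madhusudan and Viswanathan that verification of
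coherent uninterpreted programs is decidable in polynomial space. The problem asks
whether a given coherent while-program has a complete execution that is feasible in
some data model. We give a short, self-contained proof that this is decidable, and
that it is $\pspc$-complete under any fixed bound on the arity of functions. This
includes the original setting of a fixed signature. The original construction is
known to fail for non-unary functions, and its repair by Govind, Shoham and Gurfinkel
requires a detailed analysis of equational derivations. Our decision procedure
guesses, at each step, which atoms $x=y$ and $x=f(\vec z)$ are true, and it never
computes a congruence closure. Its correctness follows from a renaming of values and
one explicit construction of a model, both of which treat all arities alike.
\end{abstract}

\section{Introduction}

Few classes of programs over infinite data domains can be verified without help from
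the user. Leaving the operations of a program \emph{uninterpreted} is not enough, since
such programs can still simulate counter machines. Mathur, Madhusudan and
Viswanathan~\cite{MMV19} discovered that verification becomes decidable for
\emph{coherent} uninterpreted programs. Roughly, these programs never recompute a
term that they have discarded, and never assume an equality on a term after
discarding one of its superterms.

The proof in~\cite{MMV19} maintains, in bounded memory, the equalities that an
execution \emph{entails}. This is delicate, because the summary must stay exact while
classes of terms merge and variables are overwritten. Indeed, Govind, Shoham and
Gurfinkel~\cite{GSG21} showed that the summary loses information when a function has
two or more arguments. They recovered decidability with a richer summary, which has
auxiliary names for discarded values. Their proof composes three abstractions, and
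its key step rests on nine lemmas about equational derivations and these summaries.

In this paper we do not track entailment at all. To witness that an execution is
feasible, it suffices to say what is \emph{true in some model}. Our automaton guesses
the truth values of all atoms $x=y$ and $x=f(\vec z)$ over the program variables. It
checks only that each statement, taken by itself, is compatible with the guesses
before and after it. An equality assumption is now merely a test of the current
guess, so nothing has to be merged or propagated.

This automaton is a standard predicate abstraction~\cite{GS97}, and the insight that
terms of depth one suffice for coherent programs is due to~\cite{GSG21}. What we add
is a direct proof that the abstraction is exact. The one obstacle is that different
steps may be justified by different models. We overcome it by pairing each guessed
value with the congruence class of the corresponding term. These pairs form a single
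model as soon as its functions are well defined, and coherence supplies just what
that check needs.

The contributions are thus the following.
\begin{itemize}
\item A short proof, for functions of any arity, that this automaton accepts a
coherent execution if and only if the execution is feasible.
\item From it, a complete proof of the main theorem of~\cite{MMV19}: verifying a
coherent non-recursive program against the postcondition $\bot$ is decidable, and is
$\pspc$-complete when arities are bounded. Besides the translation of regular
expressions to automata, the only outside result used is Savitch's theorem.
\end{itemize}

Section~\ref{sec:problem} sets up the problem and states the results.
Section~\ref{sec:coherent} defines coherence and contains all the proofs.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl}
concludes.

\section{The Verification Problem and Statement of Results}
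\label{sec:problem}

The definitions in this section are those of~\cite{MMV19}, in lighter notation. Let
$V$ be a finite set of variables, and $\Ff$ a finite set of function symbols of
positive arity. For each $x\in V$, a constant $\widehat x$ names the initial value of
$x$. We write $\Terms$ for the set of ground terms over these symbols. A \emph{data
model} $\Mm$ is a nonempty set with an interpretation of the symbols. We write
$f^{\Mm}$ for the interpretation of $f$, and $\sem t_{\Mm}$ for the value of a
term~$t$.

\subsection{Programs and Executions}

Programs are generated by the grammar
\[
P ::= \kw{skip} \mid x:=y \mid x:=f(\vec z) \mid \asm(c) \mid P;P
\mid \kw{if}\,(c)\,\kw{then}\,P\,\kw{else}\,P \mid \kw{while}\,(c)\,P ,
\]
where $\vec z$ is a tuple of variables and $c$ has the form $x=y$ or $x\neq y$. This
is the core language for which~\cite{MMV19} defines coherence and states its theorem,
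after translating away relations, further constants and compound conditions.

An \emph{execution} is a word whose letters are assignments and $\asm$ statements.
The set $\exec(P)$ of \emph{complete executions} of $P$ is given by a regular
expression. Here $\kw{skip}$ yields the empty word, a letter yields itself,
sequencing is concatenation, and
\begin{align*}
\exec(\kw{if}\,(c)\,\kw{then}\,P\,\kw{else}\,Q)
  &= \asm(c)\cdot\exec(P)\ \cup\ \asm(\neg c)\cdot\exec(Q),\\
\exec(\kw{while}\,(c)\,P) &= \bigl(\asm(c)\cdot\exec(P)\bigr)^*\cdot\asm(\neg c).
\end{align*}
An NFA for $\exec(P)$ can therefore be built in polynomial time.

\subsection{Semantics and the Verification Problem}

Consider an execution $\rho=a_1\cdots a_n$, and let $\rho_i=a_1\cdots a_i$. The term
$t_i(x)$ stored in $x$ at time $i$ is defined by $t_0(x)=\widehat x$ and
\[
t_i(x)=\begin{cases}
t_{i-1}(y) & \text{if $a_i$ is } x:=y,\\
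f(t_{i-1}(\vec z)) & \text{if $a_i$ is } x:=f(\vec z),\\
t_{i-1}(x) & \text{if $a_i$ does not assign to $x$.}
\end{cases}
\]
Maps are applied to tuples componentwise. The terms \emph{computed} up to time $i$
form the set $T_i=\{t_j(x)\mid j\le i,\ x\in V\}$.

The execution $\rho$ is \emph{feasible in $\Mm$} if, for each letter $a_i=\asm(c)$,
the valuation $x\mapsto\sem{t_{i-1}(x)}_{\Mm}$ satisfies $c$. It is \emph{feasible}
if it is feasible in some data model.

Let $\alpha_i$ consist of the equations $t_{j-1}(x)=t_{j-1}(y)$ for which $j\le i$
and $a_j=\asm(x=y)$. Write $s\cong_i t$ if $s$ can be turned into $t$ by finitely many
\emph{replacements}, each of which changes a subterm that is one side of an equation
in $\alpha_i$ into the other side. This is the least congruence containing
$\alpha_i$, and $[t]_i$ denotes the class of $t$. If $\rho_i$ is feasible in $\Mm$,
then replacements preserve values in $\Mm$, so $s\cong_i t$ implies
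$\sem s_{\Mm}=\sem t_{\Mm}$.

\begin{definition}[Verification problem]
Given $V$, $\Ff$ and a program $P$, decide whether $P$ satisfies the postcondition
$\bot$, that is, whether no execution in $\exec(P)$ is feasible.
\end{definition}

As in~\cite{MMV19}, another postcondition $\varphi$ is expressed by appending code
that assumes $\neg\varphi$. It is then the extended program that has to be coherent.

\subsection{Main Results}

The first result is about single executions. Coherence is defined in
Section~\ref{sec:cohdef}.

\medskip
\textbf{Result \#1:} \emph{A coherent execution is feasible if and only if it is
accepted by the predicate abstraction over the atoms $x=y$ and $x=f(\vec z)$
(Theorem~\ref{thm:exact}).}
\medskip

\noindent
The second is Theorem~8 of~\cite{MMV19}. The complexity analysis there takes the
signature to be of constant size. We need only a bound on the arities.

\medskip
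\textbf{Result \#2:} \emph{The verification problem for coherent programs is
decidable, and it is $\pspc$-complete under any fixed bound on the arities
(Theorem~\ref{thm:main}).}

\section{Verification of Coherent Programs}
\label{sec:coherent}

We first recall coherence and describe the automaton. We then prove that the
automaton is exact on coherent executions, and derive the complexity of verification.

\subsection{Coherence}
\label{sec:cohdef}

A term $s$ is \emph{held at time $i$} if $s\cong_i t_i(y)$ for some $y\in V$. It is a
\emph{superterm of $t$ modulo $\cong_i$} if there are $s'\cong_i s$ and $t'\cong_i t$
such that $t'$ is a subterm of $s'$, possibly $s'$ itself.

\begin{definition}[Coherence~\cite{MMV19}]
An execution $a_1\cdots a_n$ is \emph{coherent} if the following hold for every
$1\le i\le n$.
\begin{description}
\item[Memoizing.] If $a_i$ is $x:=f(\vec z)$ and $t_i(x)\cong_{i-1}s$ for some
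$s\in T_{i-1}$, then $s$ is held at time $i-1$.
\item[Early assumes.] If $a_i$ is $\asm(x=y)$ and $s\in T_{i-1}$ is a superterm of
$t_{i-1}(x)$ or of $t_{i-1}(y)$ modulo $\cong_{i-1}$, then $s$ is held at time $i-1$.
\end{description}
A program $P$ is coherent if every execution in $\exec(P)$ is.
\end{definition}

\begin{example}
\label{ex:binary}
The following execution is a shortened form of the counterexample in~\cite{GSG21}:
\[
y:=x\ \cdot\ x:=f(u,x)\ \cdot\ y:=f(v,y)\ \cdot\ \asm(u=v)\ \cdot\ \asm(x\ne y).
\]
It is coherent, since nothing is recomputed and both $f(\widehat u,\widehat x)$ and
$f(\widehat v,\widehat x)$ are held when $u=v$ is assumed. It is infeasible, since
that assumption makes the two terms equal. The automaton of~\cite{MMV19} misses this,
because their common argument $\widehat x$ is no longer stored anywhere.
\end{example}

\subsection{An Automaton for Feasibility}

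A \emph{flat atom} is a formula $x=y$ or $x=f(\vec z)$ with all its variables in $V$.
For a data model $\Mm$ and a valuation $\nu:V\to\Mm$, let $\tp(\Mm,\nu)$ be the set of
flat atoms true in $\Mm$ under $\nu$. For a letter $a$ and valuations
$\mu,\nu:V\to\Mm$, we call $(\Mm,\mu,\nu)$ an \emph{$a$-step} if
\begin{itemize}
\item $a$ is $x:=y$ and $\nu=\mu[x\mapsto\mu(y)]$, or
\item $a$ is $x:=f(\vec z)$ and $\nu=\mu[x\mapsto f^{\Mm}(\mu(\vec z))]$, or
\item $a$ is $\asm(c)$, $\mu$ satisfies $c$, and $\nu=\mu$.
\end{itemize}

\begin{definition}[The automaton $\Aa$]
The states of $\Aa$ are the sets of flat atoms. Every state is both initial and
accepting. The transitions are
\[
\tp(\Mm,\mu)\ \xrightarrow{\ a\ }\ \tp(\Mm,\nu)
\qquad\text{for all $a$-steps }(\Mm,\mu,\nu).
\]
\end{definition}

\begin{example}
The automaton rejects the execution of Example~\ref{ex:binary}. Since $u$ and $v$ are
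never assigned, a run that passes $\asm(u=v)$ has the atom $u=v$ in all its states.
It then has $x=f(v,y)$ after the second letter and $x=y$ after the third, so it
cannot read the last letter.

Without coherence, $\Aa$ can accept infeasible executions. An example is
\[
y:=f(x)\cdot y:=f(y)\cdot\asm(y=x)\cdot y:=f(x)\cdot y:=f(y)\cdot\asm(y\neq x).
\]
A run can follow a cycle of length two for the first half, and the successor function
on $\mathbb N$ for the second. The two models give the same type when $x$ and $y$ are
equal.
\end{example}

\subsection*{Formal Details}

An accepting run provides a separate model for each letter. The first lemma lines
these models up, and needs no coherence. The outcome is a sequence of valuations in
which a function repeats an earlier answer as long as that answer is still in some
variable. Given valuations $\nu_0,\dots,\nu_n$, call a value \emph{live at time $i$}
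if it lies in $\nu_i(V)$.

\begin{lemma}
\label{lem:values}
If $\Aa$ accepts $a_1\cdots a_n$, then there are a set $D$ and valuations
$\nu_0,\dots,\nu_n:V\to D$ with the following properties.
\begin{enumerate}
\item[(a)] If $a_i$ is $\asm(c)$, then $\nu_{i-1}$ satisfies $c$ and
$\nu_i=\nu_{i-1}$. If $a_i$ assigns to $x$, then $\nu_i$ agrees with $\nu_{i-1}$ on the
other variables. If $a_i$ is $x:=y$, then $\nu_i(x)=\nu_{i-1}(y)$.
\item[(b)] Suppose that $j<k$, that $a_j$ is $x:=f(\vec z)$ and $a_k$ is
$x':=f(\vec z')$, and that $\nu_{j-1}(\vec z)=\nu_{k-1}(\vec z')$. If $\nu_j(x)$ is
live at some time $\ge k-1$, then $\nu_j(x)=\nu_k(x')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise take a run $q_0,\dots,q_n$, and for each $i$ an
$a_i$-step $(\Mm_i,\mu_i,\nu_i)$ that yields its $i$th transition. Put $\nu_0=\mu_1$.

For $i=2,\dots,n$ in turn, we rename the elements of $\Mm_i$. The valuations $\mu_i$
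and $\nu_{i-1}$ both have type $q_{i-1}$, so $\mu_i(x)\mapsto\nu_{i-1}(x)$ is a
bijection between their ranges. Rename the elements of $\mu_i(V)$ by this bijection,
and give the other elements new names, not occurring in $\Mm_1,\dots,\Mm_{i-1}$.
After this, $(\Mm_i,\nu_{i-1},\nu_i)$ is an $a_i$-step for every $i$, which gives~(a)
with $D=\bigcup_i\nu_i(V)$. Moreover, a value that is live at time $i$ but not at
time $i-1$ has never been live before. So \emph{the times at which a value is live
form an interval}.

For (b), let $\vec d=\nu_{j-1}(\vec z)=\nu_{k-1}(\vec z')$ and
$e=\nu_j(x)=f^{\Mm_j}(\vec d)$. The entries of $\vec d$ are live at times $j-1$ and
$k-1$, and $e$ is live at time $j$ and at some time $\geq k-1$. Hence all of them are
live at each time $m$ with $j\le m\le k-1$. For such $m$, the equation $e=f(\vec d)$
is expressed by a flat atom under $\nu_m$. Since
$\tp(\Mm_m,\nu_m)=q_m=\tp(\Mm_{m+1},\nu_m)$, the equation passes from $\Mm_m$ to
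$\Mm_{m+1}$. It therefore holds in $\Mm_k$, and $\nu_k(x')=f^{\Mm_k}(\vec d)=e$.
\end{proof}

The values $\nu_i(x)$ need not come from a single model, even for a coherent
execution. The run may guess an equality that the execution never assumes, and
coherence says nothing about such equalities. We undo them by tagging each value with
the congruence class of its term.

\begin{lemma}
\label{lem:model}
Let $\rho=a_1\cdots a_n$ be coherent, and let $\nu_0,\dots,\nu_n:V\to D$ satisfy (a)
and (b). For every $0\le i\le n$, the prefix $\rho_i$ is feasible in a data model
$\Nn_i$ such that
\begin{equation}
\label{eq:val}
\sem{t_j(x)}_{\Nn_i}=\bigl([t_j(x)]_i,\ \nu_j(x)\bigr)
\qquad\text{for all } j\le i \text{ and } x\in V .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $i$. If $i>0$, then terms related by $\cong_{i-1}$ have the same
value in $\Nn_{i-1}$. Comparing second components gives
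\begin{equation}
\label{eq:ih}
t_j(x)\cong_{i-1}t_k(y)\ \Longrightarrow\ \nu_j(x)=\nu_k(y)
\qquad\text{for all } j,k<i \text{ and } x,y\in V.
\end{equation}

Write $w_j(x)$ for the right-hand side of~\eqref{eq:val}. The universe of $\Nn_i$ is
$(\Terms/{\cong_i})\times D$, and $\widehat x$ is interpreted as $w_0(x)$. For each
$j\le i$ such that $a_j$ has the form $x:=f(\vec z)$, we prescribe
\[
f^{\Nn_i}\bigl(w_{j-1}(\vec z)\bigr)=w_j(x).
\]
The remaining function values are arbitrary.

We must check that no two prescriptions conflict. Suppose that $j<k\le i$, that $a_j$
is $x:=f(\vec z)$ and $a_k$ is $x':=f(\vec z')$, and that
$w_{j-1}(\vec z)=w_{k-1}(\vec z')$. Let $s=t_j(x)\in T_{i-1}$ and $t=t_k(x')$. The
first components of the arguments agree, so $s\cong_i t$. It remains to show that
$\nu_j(x)=\nu_k(x')$.

If $k<i$ and $s\cong_{i-1}t$, this follows from~\eqref{eq:ih}. In the other two
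cases, $s$ is held at time $i-1$:
\begin{itemize}
\item \textbf{Case $k=i$.} Since $a_i$ is an assignment, $\cong_i$ equals
$\cong_{i-1}$. Thus $t_i(x')\cong_{i-1}s$, and the \emph{memoizing} condition applies.
\item \textbf{Case $k<i$ and $s\not\cong_{i-1}t$.} Then $a_i$ is some $\asm(u=v)$,
and a chain of replacements from $s$ to $t$ must use the new equation
$t_{i-1}(u)=t_{i-1}(v)$. The term reached just before its first use is
$\cong_{i-1}$-related to $s$, and has $t_{i-1}(u)$ or $t_{i-1}(v)$ as a subterm. So
the \emph{early assumes} condition applies.
\end{itemize}
In both cases $s\cong_{i-1}t_{i-1}(y)$ for some $y$, and~\eqref{eq:ih} gives
$\nu_j(x)=\nu_{i-1}(y)$. Thus $\nu_j(x)$ is live at time $i-1\ge k-1$. The second
components of the arguments agree, so (b) gives $\nu_j(x)=\nu_k(x')$. Hence $\Nn_i$
is well defined.

Equation~\eqref{eq:val} now follows by induction on $j$. It holds for $j=0$ by the
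choice of constants. For the variable assigned by a letter $x:=f(\vec z)$ it follows
from the prescription, and in all other cases from~(a). Finally, consider an $\asm$
letter $a_j$ with $j\le i$. If it is $\asm(x=y)$, then $w_{j-1}(x)$ and $w_{j-1}(y)$
agree in the first component by the definition of $\cong_i$, and in the second
by~(a). If it is $\asm(x\ne y)$, they differ in the second component by~(a). So
$\rho_i$ is feasible in $\Nn_i$.
\end{proof}

\begin{theorem}
\label{thm:exact}
The automaton $\Aa$ accepts every feasible execution, and every coherent execution
that it accepts is feasible.
\end{theorem}

\begin{proof}
If $\rho$ is feasible in $\Mm$, put $\nu_i(x)=\sem{t_i(x)}_{\Mm}$. Each
$(\Mm,\nu_{i-1},\nu_i)$ is an $a_i$-step, so the states $\tp(\Mm,\nu_i)$ form an
accepting run. The second statement follows from Lemma~\ref{lem:values} and
Lemma~\ref{lem:model} with $i=n$.
\end{proof}

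\subsection{Complexity of Verification}

\begin{theorem}
\label{thm:main}
The verification problem for coherent programs, with postcondition $\bot$, is
decidable. For every fixed $r$, its restriction to function symbols of arity at most
$r$ is $\pspc$-complete. Hardness holds already for programs that use no function
symbols.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Theorem~\ref{thm:exact}, a coherent program $P$ is correct if
and only if $\exec(P)\cap L(\Aa)=\varnothing$. If the arities are at most $r$, a state
of $\Aa$ takes at most $|V|^2+|\Ff|\,|V|^{r+1}$ bits.

Every transition of $\Aa$ arises from a model with at most $|V|+2$ elements. To see
this, take an $a$-step $(\Mm,\mu,\nu)$ and let $U=\mu(V)\cup\nu(V)$, so that
$|U|\le|V|+1$. Pass to the universe $U\cup\{*\}$, where $*$ is new. Keep each function
value whose arguments and result all lie in $U$, and let all other function values
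and all constants be $*$. The result is again an $a$-step, with the same two types.
A transition can therefore be tested by enumerating valuations and function tables
with at most $|\Ff|\,(|V|+2)^r$ entries in all.

Thus $\Aa$ is computable whatever the arities are, which proves decidability. For
fixed $r$, we can guess an accepting path in the product of $\Aa$ and the NFA for
$\exec(P)$, one transition at a time, in polynomial space. Nondeterministic polynomial
space equals $\pspc$~\cite{Sav70}, which is closed under complement, so the problem is
in $\pspc$.

\emph{Lower bound.} As in~\cite{MMV19}, we use variables that are never assigned to
represent a finite domain. Take a language in $\pspc$, decided by a deterministic
one-tape machine that on input $w$ stays within cells $1,\dots,m$, where $m$ is
polynomial in $|w|$. Let $K$ consist of the tape symbols, the pairs $(p,\ell)$ of a
control state and a head position, and a symbol $\mathsf{acc}$. We identify
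$(p,\ell)$ with $\mathsf{acc}$ when $p$ is accepting.

The program has a variable $v_\kappa$ for each $\kappa\in K$, variables
$x_1,\dots,x_m$ for the cells, and a variable $h$ for the state and head position. It
assumes that the $v_\kappa$ are pairwise distinct, and copies the initial
configuration into $h,x_1,\dots,x_m$. It then enters a loop with guard
$h\ne v_{\mathsf{acc}}$. For each move that, in $(p,\ell)$, reads $\gamma$, writes
$\gamma'$ and goes to $(p',\ell')$, the loop body contains the block
\[
\kw{if}\,(h=v_{(p,\ell)})\ \kw{then}\ \kw{if}\,(x_\ell=v_\gamma)\ \kw{then}\
\{\,x_\ell:=v_{\gamma'};\ h:=v_{(p',\ell')}\,\},
\]
with $\kw{skip}$ in the else-branches. In any data model that passes the initial
assumptions, this program simulates the machine. So it has a feasible complete
execution exactly when $w$ is accepted.

The program is coherent. Memoizing holds vacuously. All computed terms are constants,
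and all assumed equations are between constants, so a computed term is congruent only
to constants. If it is a superterm of $t_i(x)$ modulo $\cong_i$, it is therefore
congruent to $t_i(x)$, and so is held at time $i$. The construction takes polynomial
time, and hardness follows because $\pspc$ is closed under complement.
\end{proof}

\section{Related Work}
\label{sec:related}

Coherence, the statement of Theorem~\ref{thm:main} for a fixed signature, and the plan
of intersecting $\exec(P)$ with an automaton for feasibility are due to Mathur,
Madhusudan and Viswanathan~\cite{MMV19}. Our lower bound is their reduction from
Boolean programs, written out for Turing machines. Their automaton is deterministic
and performs a streaming congruence closure. It stores equalities, disequalities and
partial function tables, each with its own update rules and invariant. Ours is
nondeterministic, which costs nothing in a polynomial-space emptiness test.

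The closest work is that of Govind, Shoham and Gurfinkel~\cite{GSG21}. They found the
gap shown in Example~\ref{ex:binary}, and proved decidability for all arities by
combining a cover abstraction (uniform interpolation), a renaming abstraction and a
base abstraction. They obtain a finite bisimulation, which we do not claim here. They
also show that coherent programs have inductive invariants with terms of depth at
most one, and point out that predicate abstraction can search for such invariants.
Our choice of predicates follows that result. Our proof differs in having no summary
of the path condition whose exactness must be preserved, and so it needs neither
covers nor bases.

Mathur, Mestel and Viswanathan~\cite{MMV25} extend coherence from executions to
existential formulas, and decide whether a regular set of coherent formulas has a
satisfiable member. Jin and Mathur~\cite{JM26} treat sets generated by higher-order
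recursion schemes, using a tree automaton for local consistency of finite diagrams.
The automaton $\Aa$ shares this idea of guessing local information and checking it
locally. In that line of work coherence is a condition on formulas, and a separate
theorem~\cite[Theorem~7.10]{MMV25} connects it to memoizing and early assumes.
Lemma~\ref{lem:model} goes from these two conditions directly to a model.

The remaining ingredients are classical. Predicate abstraction was introduced by Graf
and Sa\"{\i}di~\cite{GS97}. Renaming values that are in no register to fresh ones is a
familiar device for register automata~\cite{KF94}. Building a model by checking that
equal arguments receive equal results goes back to Ackermann~\cite{Ack54}.

\section{Conclusions}
\label{sec:concl}

We have given a short proof that verifying coherent uninterpreted programs is
decidable, and $\pspc$-complete for bounded arity. Each half of the definition of
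coherence is used once, and for the same purpose: when two applications of a function
turn out to have congruent arguments, the earlier result must still be available.

We have not treated the other results of~\cite{MMV19}, such as deciding coherence and
the extensions to ghost variables and recursion. It would be interesting to see
whether guessing flat atoms shortens those proofs as well.

\end{document}
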